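# Generalized Roof Duality beyond Linearly Ordered Labels: A Characterization of Persistency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Windheuser, Ishikawa and Cremers proved persistency of the generalized roof dual for energies of any order over linearly ordered labels. We replace the intervals of a linear order by an arbitrary intersection-closed family of label ranges. We prove that persistency holds for the family and all its restrictions if and only if a simple betweenness condition is met. The same condition separates polynomial-time from NP-hard relaxations. It is satisfied by every finite lattice, modular or not, and by trees, matroids and convex sets of vector-valued labels. Under this condition, the optimal termwise relaxation of an energy of any fixed order can be computed in polynomial time.

**Key words:** multi-label, higher-order, roof duality, persistency, lattice, convexity space

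## 1 Introduction

Roof duality [2] gives reliable information about energies that are NP-hard to minimize. One minimizes a submodular relaxation, and the *persistency* property guarantees that the labels it rejects can be discarded without changing the optimum. Kolmogorov [3] and Kahl and Strandmark [4] developed this idea for binary energies of higher order. With more than two labels, the theory depends on whether the labels are

- **(LO)** linearly ordered,
- **(UN)** unordered,
- **(GE)** arranged in some other geometry, such as a lattice, a tree, a circle or the plane.

For **(LO)**, Kohli et al. [5] treated first-order energies, and Windheuser, Ishikawa and Cremers [1] proved persistency for every order. Their relaxation confines each variable to an interval. For **(UN)**, $k$-submodular relaxations are persistent [6,7]. They either fix a variable or say nothing about it. The closest result for **(GE)** is due to Hirai [8, Theorem 4.10], who proved persistency of L-convex relaxations on sweakly modular graphs. His ranges are the Boolean-gated sets, which cover neither the intervals of a long chain nor those of a non-modular lattice.

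A separate line of work [9,10,11] searches directly for label substitutions that improve every point of a linear relaxation. Finding the best substitution is NP-hard in general. The polynomial algorithms of these papers use a single target label for each variable.

In this paper, we let the ranges be any intersection-closed family of label sets, and ask for which families persistency holds. The answer is a condition that we call the *waypoint property*: some label must lie strictly between any label and any non-singleton range that misses it.

Theorem 1, our main result, proves persistency under this property for energies of any order, with an explicit lower bound on the energy gained. It contains the persistency theorem of [1] and the real-valued theorems for bisubmodular and $k$-submodular relaxations [3,6,7]. It also lets one confine a flow vector to a convex polygon, an angle to an arc, or an element of an arbitrary lattice to an interval. Theorem 2 is the converse. Without the waypoint property, there is a range on which persistency fails and the relaxations themselves are NP-hard to minimize.

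Section 2 introduces notation, and Section 3 defines the relaxations. Section 4 states the characterization, which Section 5 applies to lattices and other label spaces. Section 6 gives the algorithms. Section 7 compares the result with earlier methods on an example. The proofs are collected in the appendix.

## 2 Notation

A *label space* is a finite set $\mathcal L$ with a family $\mathcal R$ of nonempty subsets, called *ranges*. We require that $\mathcal L$ and all singletons are ranges, and that a nonempty intersection of ranges is a range. We identify a label $x$ with the range $\{x\}$. The *hull* $\langle A,B\rangle$ is the smallest range containing $A\cup B$. A range $C$ with the ranges inside it is again a label space, the *restriction* to $C$.

A *box* $\mathbf A\in\mathcal R^n$ is identified with the set $A_1\times\dots\times A_n$ of labelings. Hulls and intersections of boxes are taken component-wise. The bracket $[P]$ equals 1 if the statement $P$ holds and 0 otherwise. All functions are real-valued unless we say otherwise.

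## 3 Generalizing Roof Duality to Arbitrary Label Spaces

We wish to minimize an energy $f:\mathcal L^n\to\mathbb R$. To relax it, we extend it from labelings to boxes.

**Definition 1.** *A function $g:\mathcal R^n\to\mathbb R$ is* range-submodular *if*

$$g(\mathbf A)+g(\mathbf B)\ge g(\langle\mathbf A,\mathbf B\rangle)+g(\mathbf A\cap\mathbf B)\tag{1}$$

*for all intersecting boxes $\mathbf A,\mathbf B$, and*

$$g(\mathbf x)+g(\mathbf y)\ge 2g(\langle\mathbf x,\mathbf y\rangle)\tag{2}$$

*for all labelings $\mathbf x,\mathbf y$ that differ in one variable. It is a* relaxation *of $f$ if, in addition, $g(\mathbf x)=f(\mathbf x)$ for all labelings $\mathbf x$.*

These conditions are modelled on orthant submodularity and pairwise monotonicity, which characterize bisubmodular [12] and $k$-submodular functions [13]. In particular, those functions are range-submodular on the space whose only ranges are $\mathcal L$ and the singletons. Range-submodularity is preserved by taking nonnegative sums, adding unused variables, and fixing variables to labels.

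Every relaxation gives the lower bound $\min g\le\min f$. As in [1,4], the *generalized roof dual* is the best such bound. It is defined for every energy.

**Lemma 1.** *Over any label space, every $f:\mathcal L^n\to\mathbb R$ has a relaxation.*

The relaxations of [1] are a special case, as are their analogues on lattices.

**Lemma 2.** *Let $\mathcal L$ be a finite lattice whose ranges are the intervals $[a,b]$. Suppose that $G:\mathcal L^n\times\mathcal L^n\to\mathbb R$ satisfies*

$$\begin{aligned}G(\mathbf a,\mathbf b)&=G(\mathbf b,\mathbf a),\\ G(\mathbf a,\mathbf b)+G(\mathbf c,\mathbf d)&\ge G(\mathbf a\wedge\mathbf c,\mathbf b\vee\mathbf d)+G(\mathbf a\vee\mathbf c,\mathbf b\wedge\mathbf d).\end{aligned}\tag{3}$$

*Then $g([\mathbf a,\mathbf b]):=G(\mathbf a,\mathbf b)$ is a relaxation of $f(\mathbf x):=G(\mathbf x,\mathbf x)$, and $\min g=\min G$.*

On a chain, reversing the labels in the second argument turns (3) into the symmetry and submodularity conditions of [1]. Definition 1 is strictly more permissive even for two labels. Indeed, Kolmogorov [3, Appendix C] gives an energy that has a tight bisubmodular relaxation but no tight relaxation of the form (3).

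## 4 Persistency

The following property of the label space decides whether minimizers of relaxations can be trusted.

**Definition 2.** *Let $A$ be a range with $|A|\ge2$, let $x\notin A$ be a label, and put $C=\langle x,A\rangle$. A* waypoint *of $(x,A)$ is a label $z\in C$ with*

$$\langle x,z\rangle\ne C\quad\text{and}\quad\langle z,A\rangle\ne C.$$

*The label space has the* waypoint property *if every such pair has a waypoint.*

A waypoint may belong to $A$. On a chain, for instance, the end of $A$ nearest to $x$ is one. The property passes to restrictions. In a general label space there is no nearest label, so we move $x$ into $A$ in stages.

**Definition 3.** *Assume the waypoint property. The* overwrite operator *assigns to a label $x$ and a range $A$ a label $x\leftarrow A$ in $A$. It is $x$ if $x\in A$, and it is $a$ if $A=\{a\}$. Otherwise, fix a waypoint $z$ for which $B=\langle z,A\rangle$ has the fewest labels, put $D=\langle x,z\rangle$, and set*

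$$x\leftarrow A:=\bigl(x\leftarrow(D\cap B)\bigr)\leftarrow A.$$

*On labelings and boxes the operator acts component-wise.*

The recursion terminates. The hulls of the two inner pairs lie in $D$ and in $B$, and both are proper subsets of $\langle x,A\rangle$. Note that the operator does not depend on the energy.

**Theorem 1 (Persistency).** *Let the label space have the waypoint property, and let $g$ be a relaxation of $f:\mathcal L^n\to\mathbb R$. For every labeling $\mathbf x$ and every box $\mathbf A$,*

$$f(\mathbf x)-f(\mathbf x\leftarrow\mathbf A)\ \ge\ 2\bigl(g(\langle\mathbf x,\mathbf A\rangle)-g(\mathbf A)\bigr).\tag{4}$$

*Consequently:*

*(a) If $\mathbf A$ minimizes $g$, then $f(\mathbf x\leftarrow\mathbf A)\le f(\mathbf x)$ for all $\mathbf x$. In particular, $\mathbf A$ contains a minimizer of $f$.*

*(b) If $\mathbf A$ is an inclusion-maximal minimizer of $g$, then it contains all minimizers of $f$.*

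*(c) If $g(\mathbf A)\le\min g+\varepsilon$, then $\mathbf A$ contains a labeling of energy at most $\min f+2\varepsilon$.*

The factor 2 in (4) is best possible. Equality holds for one binary variable with $g(0)=0$, $g(\{0,1\})=1$, $g(1)=2$, $x=1$ and $A=\{0\}$. For two labels, (4) is implicit in the proof of [3, Proposition 12].

We next show that the hypothesis is necessary. Call a label space *Helly* if any three pairwise intersecting ranges have a common label.

**Theorem 2 (Converse).** *Suppose that a pair $(x,A)$ as in Definition 2 has no waypoint, and let $C=\langle x,A\rangle$.*

*(a) On the restriction to $C$, there is a one-variable energy whose only minimizer is $x$ and which has a relaxation whose only minimizer is $A$.*

*(b) On the restriction to $C$, minimizing a sum of unary and pairwise range-submodular terms is NP-hard.*

*(c) On the whole space, some one-variable relaxation violates (4), whichever label of $A$ is taken as $x\leftarrow A$.*

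*If the space is Helly, then (a) and (b) also hold on the whole space.*

Restrictions arise naturally, since they are the label spaces that remain after labels have been discarded. Together with the algorithm of Section 6, the two theorems give the characterization.

**Corollary 1.** *For a label space, the following are equivalent.*

1. *It has the waypoint property.*
2. *Some component-wise operator with $x\leftarrow A\in A$ satisfies (4) for all relaxations.*
3. *On every restriction, every minimizer of every relaxation contains a minimizer of the energy.*

*If $\mathrm P\ne\mathrm{NP}$, they are also equivalent to:*

4. *On every restriction, sums of unary and pairwise range-submodular terms can be minimized in polynomial time.*

## 5 Lattices and Other Label Spaces

The theorem of [1] remains true when the linear order is replaced by any lattice.

**Theorem 3.** *The intervals of any finite lattice have the waypoint property, and Theorem 1 holds with the explicit operator*

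$$x\leftarrow[a,b]:=(x\wedge b)\vee a.$$

*In particular, let $G$ satisfy (3), let $f(\mathbf x)=G(\mathbf x,\mathbf x)$, and let $(\mathbf a,\mathbf b)$ with $\mathbf a\le\mathbf b$ minimize $G$. Then $f((\mathbf x\wedge\mathbf b)\vee\mathbf a)\le f(\mathbf x)$ for all $\mathbf x$.*

For chains, the last statement is [1, Theorem 1]. On a lattice, the method of [1], which repeatedly combines a point with the minimizer, gives

$$f(\mathbf x)\ge G\bigl((\mathbf x\wedge\mathbf b)\vee\mathbf a,\ (\mathbf x\vee\mathbf a)\wedge\mathbf b\bigr).$$

Equality of the two arguments on the right is precisely the modular law.

That method cannot reach all lattices, because it remains valid when $G$ takes the value $+\infty$, and Theorem 3 does not. To see this, take the pentagon with $0<a<b<1$ and $c$ incomparable to $a$ and $b$. Let $G$ be zero on $(0,1),(1,0),(a,b),(b,a),(c,c)$ and infinite elsewhere. Then (3) holds and $(a,b)$ is a minimizer, but $c$ is the only label of finite energy. Our proof uses finiteness to cancel the values of $g$ on intermediate ranges.

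**Proposition 1.** *The following label spaces have the waypoint property.*

*(a) Any space in which every two labels are separated by a range whose complement is a range. Examples are the subtrees of a tree, the order-convex subsets of a poset, and the intersections of a finite set in $\mathbb R^d$ with convex sets.*

*(b) The nonempty flats of a simple matroid. Rank two gives the $k$-submodular case.*

*(c) The maximal elements of a finite polar space, where each element $p$ defines the range of maximal elements above $p$.*

*Moreover, let $\ell$ labels lie on a circle, and let the ranges be the circle and all arcs of at most $m$ labels, where $2\le m\le(\ell+1)/2$. This space has the waypoint property if and only if $\ell\le3m-2$.*

Thus, for cyclic labels such as hue or orientation, persistency begins exactly when the arcs span about a third of the circle.

Item (c) is where our setting meets that of Hirai [8]. His theorem also allows infinite values and families in which hulls do not exist, so neither theorem contains the other.

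## 6 Implementation

Let $f(\mathbf x)=\sum_{e\in\mathcal E}f_e(\mathbf x_e)$, where the sets $e$ cover the variables. A relaxation is *termwise* if it has the form $g(\mathbf A)=\sum_eg_e(\mathbf A_e)$, with each $g_e$ a relaxation of $f_e$. We assume that the ranges are listed and that the terms are given as tables. The basic linear program for $g$ is

$$\begin{aligned}\min_\mu\ &\sum_e\mathbb E_{\mathbf A_e\sim\mu_e}\,g_e(\mathbf A_e)\\ \text{s. t. }&\mu_e\text{ is a distribution on }\mathcal R^e\text{ with marginal }\mu_i\text{ for each }i\in e.\end{aligned}\tag{5}$$

**Theorem 4.** *Assume the waypoint property, and let $g$ be termwise. Then (5) has value $\min g$. If $\mu$ is optimal and $H_i$ is the hull of the ranges in the support of $\mu_i$, then $\mathbf H$ minimizes $g$.*

An optimal $\mu$ of maximal support can be found in polynomial time, by maximizing each coordinate over the optimal face and averaging. It yields the largest minimizer of $g$, to which Theorem 1(b) applies.

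Following the idea of Kahl and Strandmark [4], we can also choose the relaxation by linear programming:

$$\begin{aligned}\max_{g,\varphi,l}\ &\sum_el_e\\ \text{s. t. }&g_e(\mathbf A_e)+\sum_{i\in e}\varphi_{e,i}(A_i)\ge l_e&&\text{for all }e,\mathbf A_e,\\ &\sum_{e\ni i}\varphi_{e,i}(A)=0&&\text{for all }i,A,\\ &g_e\text{ is a relaxation of }f_e&&\text{for all }e.\end{aligned}\tag{6}$$

**Corollary 2.** *Assume the waypoint property. An optimal solution of (6) gives a termwise relaxation with the highest lower bound. For energies of any fixed order, it is found in polynomial time.*

## 7 Graph Coloring Example

Consider idempotent maps $p_i:\mathcal L\to\mathcal L$, one for each variable. Shekhovtsov [9] calls $p=(p_i)$ *relaxed-improving* if applying it never increases the cost of a point of the local polytope of $f$. This polytope is the feasible set of (5) with labels in place of ranges.

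Overwriting with a minimizer $\mathbf A$ of a termwise relaxation is relaxed-improving. To see this, apply (4) to each term and average over a point of the local polytope. The distributions of the boxes $\langle\mathbf x_e,\mathbf A_e\rangle$ are feasible for (5), so their cost is at least $g(\mathbf A)$ by Theorem 4.

Our relaxations can, however, find maps outside the families searched by the earlier methods. Let $\mathcal L=\{0,1,2\}\times\{0,1\}$ be the product lattice, and write a label as $(c,t)$ with a color $c$ and a bit $t$. Take a connected graph on $n$ vertices that is not 3-colorable, choose $K>6n$, and let

$$f(\mathbf c,\mathbf t)=\sum_it_i+K\sum_{\text{edges }ij}\bigl([c_i=c_j]+[t_i\ne t_j]\bigr).\tag{7}$$

**Proposition 2.** *The energy (7) has a termwise relaxation whose minimizers all exclude the $3n$ labels with $t=1$. Every relaxed-improving idempotent map other than the identity has three fibers of size two at every vertex.*

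Projection onto an interval of a chain has at most two non-singleton fibers. A $k$-submodular overwrite has at most one, and so do the subset-to-one maps of [9,10,11]. Hence none of the following excludes a single label of (7):

- the first-order construction of [1,5], whatever ordering is chosen for each variable;
- termwise $k$-submodular relaxations;
- the search for subset-to-one maps over the local polytope.

The example is deliberately simple, and could also be handled by splitting each variable in two. We do not claim that our method dominates the others. They can be run on the problem that it leaves.

## 8 Conclusion

Persistency of the generalized roof dual does not depend on a linear order, or even on the modular law. For range-submodular relaxations on a label space and its restrictions, it holds exactly when the space has the waypoint property. Unless $\mathrm P=\mathrm{NP}$, these are also exactly the spaces on which termwise relaxations remain efficiently solvable under restriction. Which family of ranges works best for a given vision problem is an experimental question that we have not studied.

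## A Proofs for the Relaxations

We use one extension lemma twice. Here $|\mathbf A|$ is the number of labelings in $\mathbf A$. Throughout the appendix, note that (1) is an equality when one box contains the other.

**Lemma 3.** *Let $\mathcal F$ be a nonempty set of boxes that is closed under taking sub-boxes. Suppose that $g:\mathcal F\to\mathbb R$ satisfies every instance of (1) and (2) whose hull lies in $\mathcal F$. Then $g$ extends to a range-submodular function.*

*Proof.* Let $M=\max_{\mathcal F}|g|$, and put $g(\mathbf A)=-3^{|\mathbf A|}M$ for $\mathbf A\notin\mathcal F$. Then $-3^{|\mathbf A|}M\le g(\mathbf A)\le M$ for every box. Consider an instance whose hull $\mathbf H$ is not in $\mathcal F$. In (1), incomparable boxes satisfy $|\mathbf A|,|\mathbf B|\le|\mathbf H|-1$, so

$$g(\mathbf A)+g(\mathbf B)-g(\mathbf H)\ge3^{|\mathbf H|-1}M\ge g(\mathbf A\cap\mathbf B).$$

In (2) we have $|\mathbf H|\ge2$, so $g(\mathbf x)+g(\mathbf y)\ge-6M\ge2g(\mathbf H)$. □

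*Proof (Lemma 1).* Apply Lemma 3 to $f$, with $\mathcal F$ the set of labelings. □

*Proof (Lemma 2).* The hull of $[\mathbf a,\mathbf b]$ and $[\mathbf c,\mathbf d]$ is $[\mathbf a\wedge\mathbf c,\mathbf b\vee\mathbf d]$. Their intersection, if nonempty, is $[\mathbf a\vee\mathbf c,\mathbf b\wedge\mathbf d]$. So (3) gives (1). Applied to $(\mathbf x,\mathbf x)$ and $(\mathbf y,\mathbf y)$, it gives (2). Applied to $(\mathbf a,\mathbf b)$ and $(\mathbf b,\mathbf a)$, it gives $G(\mathbf a,\mathbf b)\ge G(\mathbf a\wedge\mathbf b,\mathbf a\vee\mathbf b)$, so the minima agree. □

## B Proof of Persistency

We first treat one variable.

**Lemma 4.** *Assume the waypoint property, and let $\gamma:\mathcal R\to\mathbb R$ be range-submodular. For every label $x$ and range $A$,*

$$\gamma(x)-\gamma(x\leftarrow A)\ge2\bigl(\gamma(\langle x,A\rangle)-\gamma(A)\bigr).\tag{8}$$

*Proof.* We use induction on the size of $C=\langle x,A\rangle$. If $x\in A$, both sides vanish. If $A$ is a singleton, (8) is (2).

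Otherwise, let $z,B,D$ be as in Definition 3, and put $y=x\leftarrow(D\cap B)$. Since $z\in D\cap B$, we have $\langle x,D\cap B\rangle=D\subsetneq C$. Since $z\in C$, we have $\langle D,B\rangle=C$. Therefore

$$\begin{aligned}\gamma(x)-\gamma(y)&\ge2\bigl(\gamma(D)-\gamma(D\cap B)\bigr)&&\text{(induction)}\\ &\ge2\bigl(\gamma(C)-\gamma(B)\bigr).&&\text{(by (1))}\end{aligned}$$

From $y\in D\cap B$ we get $\langle x,y\rangle\subseteq D$ and $\langle y,A\rangle\subseteq B$. Thus $y$ is itself a waypoint of $(x,A)$, and the minimal choice of $B$ forces $\langle y,A\rangle=B$. As $B\subsetneq C$, induction gives

$$\gamma(y)-\gamma(y\leftarrow A)\ge2\bigl(\gamma(B)-\gamma(A)\bigr).$$

Adding the two estimates cancels $\gamma(y)$ and $\gamma(B)$. Since $y\leftarrow A=x\leftarrow A$, this proves (8). □

*Proof (Theorem 1).* Put $\mathbf u=\mathbf x\leftarrow\mathbf A$ and $\mathbf C=\langle\mathbf x,\mathbf A\rangle$. For $0\le k\le n$, define

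$$\mathbf x^k=(u_1,\dots,u_k,x_{k+1},\dots,x_n),\qquad\mathbf C^k=(A_1,\dots,A_k,C_{k+1},\dots,C_n).$$

Fix $k\ge1$, and write $\mathbf P(E)=(u_1,\dots,u_{k-1},E,x_{k+1},\dots,x_n)$ for a range $E$. The function $E\mapsto g(\mathbf P(E))$ is range-submodular. Since $u_i\in A_i\subseteq C_i$ and $x_i\in C_i$ for all $i$,

$$\mathbf P(C_k)\cap\mathbf C^k=\mathbf P(A_k),\qquad\langle\mathbf P(C_k),\mathbf C^k\rangle=\mathbf C^{k-1}.$$

Hence

$$\begin{aligned}f(\mathbf x^{k-1})-f(\mathbf x^k)&\ge2\bigl(g(\mathbf P(C_k))-g(\mathbf P(A_k))\bigr)&&\text{(by (8))}\\ &\ge2\bigl(g(\mathbf C^{k-1})-g(\mathbf C^k)\bigr).&&\text{(by (1))}\end{aligned}$$

Summing over $k$ gives (4).

If $g(\mathbf A)\le\min g+\varepsilon$, the right side of (4) is at least $-2\varepsilon$. This proves (a) and (c). For (b), let $\mathbf x$ minimize $f$. The left side of (4) is then at most zero, so $\langle\mathbf x,\mathbf A\rangle$ minimizes $g$. By maximality it equals $\mathbf A$, and thus $\mathbf x\in\mathbf A$. □

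## C Proof of the Converse

*Proof (Theorem 2).* For (a) and (b), we work on the restriction to $C$, or on the whole space if it is Helly. Define

$$p(D)=[D\not\subseteq A]-|D\cap A|,\qquad q(D)=\begin{cases}-1&\text{if }D=\{x\},\\ 0&\text{if }D\ne\{x\},\text{ and }x\in D\text{ or }A\subseteq D,\\ 1&\text{otherwise.}\end{cases}$$

*The function $p$ is range-submodular.* The hull of two subranges of $A$ lies in $A$, and an intersection lies in $A$ if either range does. So $[D\not\subseteq A]$ satisfies (1). So does $-|D\cap A|$, because a hull contains the union. If exactly $k$ of two distinct labels $y,z$ lie in $A$, then $p(y)+p(z)=2-2k$ and $p(\langle y,z\rangle)\le1-k$. This gives (2).

*The function $q$ is range-submodular.* Since $|A|\ge2$, every label $y\ne x$ has $q(y)=1$ and $q(\langle x,y\rangle)=0$. Together with $q\le1$, this gives (2).

For (1), let $D,E$ be incomparable and intersecting, so that neither is a singleton. On ranges other than $\{x\}$, the function $q$ does not increase when the range grows. If $q(D)=1$, then (1) follows from $q(\langle D,E\rangle)\le q(E)$ and $q(D\cap E)\le1$. The case $q(E)=1$ is symmetric.

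Now let $q(D)=q(E)=0$. If both ranges contain $x$, or both contain $A$, the right side of (1) is at most zero. Otherwise, up to symmetry, $x\in D\setminus E$, $A\subseteq E$ and $A\not\subseteq D$. There is a label $z\in C\cap D\cap E$. This is clear on the restriction to $C$, and in the Helly case it holds because $C,D,E$ intersect pairwise. The range $\langle x,z\rangle\subseteq D$ does not contain $A$, and $\langle z,A\rangle\subseteq E$ does not contain $x$. So $z$ is a waypoint, a contradiction.

For $\beta\ge0$, put $g_\beta=p+\beta q$. Then

$$g_\beta(A)=-|A|,\qquad g_\beta(x)=1-\beta,\qquad g_\beta(D)\ge1-|A|\ \text{ for all other ranges }D.$$

Also, $g_\beta(y)\ge\beta-1$ for every label $y\ne x$.

(a) The only minimizer of $g_2$ is $A$. On labels, $g_2(x)=-1$ and $g_2(y)\ge1$ for $y\ne x$.

(b) The function $w=g_{|A|+1}+|A|$ is zero on $\{x\}$ and $A$, and at least one elsewhere. Let

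$$h(D,E)=-[x\in D,\ A\subseteq E]-[A\subseteq D,\ x\in E].$$

Each summand has the form $\mathbf B\mapsto-[\mathbf P\subseteq\mathbf B]$ for a box $\mathbf P$ with at least two labelings. Such a function satisfies (1), since the hull contains $\mathbf P$ if either box does, and the intersection contains it if both do. It satisfies (2) since it is nonpositive and vanishes on labelings.

Given a graph with $m$ edges, consider

$$(2m+1)\sum_iw(D_i)+\sum_{\text{edges }ij}h(D_i,D_j).$$

This is positive unless every $D_i$ is $\{x\}$ or $A$. In that case it is minus the size of the corresponding cut. Minimizing it therefore solves Max-Cut.

(c) Take $g_2$ on the restriction to $C$, and extend it to all ranges by Lemma 3. For every $a\in A$,

$$g_2(x)-g_2(a)<0<2\bigl(g_2(C)-g_2(A)\bigr).\qquad\square$$

## D Proofs for the Label Spaces

*Proof (Theorem 3).* Let $A=[a,b]$ with $a<b$, and let $x\notin A$. By duality, assume $x\not\le b$. Put $z=x\wedge b$, which lies in $\langle x,A\rangle=[x\wedge a,x\vee b]$. The range $\langle z,A\rangle=[x\wedge a,b]$ misses $x$. The range $\langle x,z\rangle=[x\wedge b,x]$ does not contain $A$, because if it contains $b$, its least element is $b>a$. So $z$ is a waypoint.

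The proof of Theorem 1 uses only (8) and the fact that $x\leftarrow A\in A$. It remains to verify (8) for the explicit operator, with $x$ and $A=[a,b]$ arbitrary. If labels $v,w$ and a range $B$ satisfy $\langle v,w\rangle\cap B=\{w\}$, then (2) and (1) give

$$\gamma(v)-\gamma(w)\ge2\bigl(\gamma(\langle v,w\rangle)-\gamma(w)\bigr)\ge2\bigl(\gamma(\langle v,B\rangle)-\gamma(B)\bigr).\tag{9}$$

Put $z=x\wedge b$, $u=z\vee a$ and $W=[x\wedge a,b]$. Then

$$[z,x]\cap W=\{z\},\quad\langle x,W\rangle=\langle x,A\rangle,\qquad[z,u]\cap A=\{u\},\quad\langle z,A\rangle=W.$$

Adding (9) for $(v,w,B)=(x,z,W)$ and for $(z,u,A)$ gives (8). The statement about $G$ follows from Lemma 2. □

*Proof (Proposition 1).* Let $(x,A)$ and $C$ be as in Definition 2. For (a)–(c), it suffices to find $z\in A$ with $\langle x,z\rangle\ne C$.

(a) Separate two labels of $A$ by complementary ranges, and let $z$ be the one on the same side as $x$. Then $\langle x,z\rangle$ misses the other. In the three examples, the separation is given by deleting an edge, by a principal down-set, and by a half-space.

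(b) The flat $C$ has rank at least three, while $\langle x,z\rangle$ has rank two for every $z\in A$.

(c) A polar space of rank $r$ is a meet-semilattice in which any two chains lie in a subsemilattice, called a frame, isomorphic to $\{-1,0,1\}^r$ with $0$ below $\pm1$ [8, Section 2.2]. It follows that the maximal elements of a frame are labels, and that every element is the meet of the labels above it. So elements correspond bijectively to ranges, meets to hulls, and existing joins to intersections.

Let $A$ correspond to $p$, and take a frame containing $p$ and $x$. Since $|A|\ge2$, the vector $p$ has a zero entry. Form $z$ by filling the zero entries of $p$ with those of $x$. Then $z\in A$ and $x\wedge z\ne x\wedge p$.

Now consider the circle. Two arcs can meet in two separate pieces only if their sizes sum to at least $\ell+2$. So the ranges form a label space. If $C$ is an arc, the restriction to $C$ is a chain, and a waypoint exists.

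The arcs through $x$ cover a set $N$ of $2m-1$ labels. Suppose that $\ell\le3m-2$ and $C=\mathcal L$. Then an arc of $m$ labels containing $A$ meets $N$, and any common label is a waypoint.

If $\ell\ge3m-1$, choose for $A$ an arc of $m$ labels disjoint from $N$. Then $C=\mathcal L$. The condition $\langle z,A\rangle\ne\mathcal L$ forces $z\in A$, and then $\langle x,z\rangle=\mathcal L$. So there is no waypoint. □

## E Proofs for the Implementation and the Example

The next proof uses a technique of Kolmogorov, Thapper and Živný [14]: component-wise operations are applied to independent samples from a solution of the linear program. The inequality that it needs comes from Theorem 1.

*Proof (Theorem 4).* Fix a representative label in each range. Given boxes $\mathbf A,\mathbf B$, let $\mathbf x^0$ consist of the representatives of the ranges $B_i$, and define

$$\mathbf u^j=\mathbf x^j\leftarrow\mathbf A,\qquad\mathbf x^{j+1}=\mathbf u^j\leftarrow\mathbf B,\qquad\mathbf D^j=\langle\mathbf x^j,\mathbf A\rangle\cap\langle\mathbf u^j,\mathbf B\rangle.$$

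We have $\mathbf x^j\in\mathbf B$ and $\mathbf u^j\in\mathbf A$. Hence the two boxes defining $\mathbf D^j$ both contain $\mathbf x^j$, and their hull is $\langle\mathbf A,\mathbf B\rangle$. The component $D^j_i$ depends only on $(A_i,B_i)$.

Let $\gamma$ be range-submodular. Applying (4) to $(\mathbf x^j,\mathbf A)$ and $(\mathbf u^j,\mathbf B)$, and then (1), gives

$$\gamma(\mathbf A)+\gamma(\mathbf B)+\tfrac12\bigl(\gamma(\mathbf x^j)-\gamma(\mathbf x^{j+1})\bigr)\ge\gamma(\langle\mathbf A,\mathbf B\rangle)+\gamma(\mathbf D^j).$$

Averaging over $j=0,\dots,T-1$ yields

$$\gamma(\mathbf A)+\gamma(\mathbf B)+\frac{\max|\gamma|}{T}\ge\gamma(\langle\mathbf A,\mathbf B\rangle)+\frac1T\sum_{j=0}^{T-1}\gamma(\mathbf D^j).\tag{10}$$

Let $\mu$ be optimal for (5), with value $\lambda\le\min g$. For each $e$, draw $\mathbf A_e$ and $\mathbf B_e$ independently from $\mu_e$. Since all operations are component-wise, the distributions of $\langle\mathbf A_e,\mathbf B_e\rangle$ form a feasible point $\mu'$. For each $j$, the distributions of $\mathbf D^j_e$ also form a feasible point, whose cost is at least $\lambda$.

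Apply (10) to each $g_e$, take expectations, sum over $e$, and let $T\to\infty$. This gives $2\lambda\ge\operatorname{cost}(\mu')+\lambda$, so $\mu'$ is optimal.

By iteration, the distributions of the hulls of $2^k$ independent samples are optimal for every $k$. As $k\to\infty$, they converge to the point masses at the boxes $\mathbf H_e$. Hence $g(\mathbf H)=\lambda$, which proves both claims. □

*Proof (Corollary 2).* For fixed terms $g_e$, program (6) is the dual of (5). Its value is therefore $\min g$ by Theorem 4. The whole program is feasible by Lemma 1 and bounded by $\min f$. The condition that $g_e$ is a relaxation consists of $O(|\mathcal R|^{2|e|})$ linear constraints. □

*Proof (Proposition 2).* A range has the form $S\times[t^-,t^+]$, where $S$ is an interval of colors. By Lemma 1, the function $K[c=c']$ has a relaxation $\theta$ on the chain of colors. Let $f_2(\mathbf t)=\sum_it_i+K\sum_{ij}[t_i\ne t_j]$. Each term $\phi$ of $f_2$ is submodular, so $\frac12(\phi(\mathbf a)+\phi(\mathbf b))$ satisfies (3). Hulls and intersections act separately on colors and bits. Therefore

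$$g=\sum_{\text{edges }ij}\theta(S_i,S_j)+\tfrac12\bigl(f_2(\mathbf t^-)+f_2(\mathbf t^+)\bigr)$$

is a termwise relaxation of (7). Since $\mathbf 0$ is the only minimizer of $f_2$, every minimizer of $g$ has $\mathbf t^-=\mathbf t^+=\mathbf 0$.

Now let $p$ be idempotent and relaxed-improving, and fix $s\in\{0,1\}$. On each edge, take the uniform distribution on the six pairs $((c,s),(d,s))$ with $c\ne d$. This point of the local polytope costs $sn$, so its image costs at most $sn$. Since $K/6>n$, the labels $p_i(c,s)$ and $p_j(d,s)$ have different colors and equal bits whenever $ij$ is an edge and $c\ne d$.

The pairs $(i,c)$, joined when the vertices are adjacent and the colors differ, form a connected graph. So all labels $p_i(c,s)$ have the same bit $s'$. Comparing costs gives $s'\le s$.

Suppose that two of the three labels $p_i(\cdot,s)$ share a color $\kappa_i$. At a neighbor $j$, none of the labels $p_j(\cdot,s)$ can have this color. So two of them share a color $\kappa_j\ne\kappa_i$. A repeated color among three labels is unique, so by connectedness $\kappa$ would be a proper 3-coloring, which is impossible.

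Thus each $p_i$ maps the three labels with bit $s$ bijectively onto those with bit $s'$. If $s'=s$, idempotence makes this bijection the identity, and this is always the case for $s=0$. For $s=1$, either $s'=1$ and $p$ is the identity, or $s'=0$ and every $p_i$ has three fibers of size two. □
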